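# Independent innovations for Markov chains based on their coupling rates in Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence of a Markov chain in Wasserstein distance is usually proved by coupling two copies of the chain. Many of the finest limit theorems for dependent data assume something that looks much stronger: that the process is a function of i.i.d. innovations and depends little on the remote ones. We show that the first property implies the second. If two copies can be coupled without anticipation so that their $L^p$ distance is at most $D\rho^n$, then the stationary chain is a causal function of i.i.d. variables with physical dependence coefficient at most $14pD\rho^n$. The state space is any Polish space, and no irreducibility, reversibility or continuity is needed. For Feller chains there is a converse, which produces a one-step Wasserstein contraction in a larger metric. We also solve the polynomial case: coupling exponent $a$ yields dependence exponent $\max\{\min(a,1/p),\,a-1\}$, and this is best possible for every $a$ and $p$. Geometric Wasserstein bounds on the $n$-step transition functions alone do not suffice. Strong invariance principles, Berry–Esseen bounds and consistency of batch means follow, and we illustrate the results on three classes of chains.

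**Keywords:** Bernoulli shift, Coupling, Markov chain Monte Carlo, Physical dependence, Strong invariance principle, Wasserstein contraction.

## 1. Introduction

Wasserstein distance has become a standard measure of how quickly a Markov chain forgets its starting point. It applies to reducible chains, and it often gives bounds that survive in high dimension. Such bounds are typically proved by running two copies of the chain together, one step at a time, so that they approach each other. See Ollivier (2009), Hairer et al. (2011), Durmus et al. (2016), Eberle and Majka (2019) and Qin and Hobert (2022).

Jin and Tan (2020) asked what these bounds imply for ergodic averages, and derived central limit theorems (CLTs) for Lipschitz functions; see also Komorowski and Walczuk (2012). The analysis of simulation output needs more than a CLT, for instance rates of approximation and consistent standard errors. Under convergence in total variation, one structural tool, regeneration, supplies many such results. Wasserstein convergence has had no comparable tool.

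Time series analysis has one. Suppose that $X_t=H(\xi_t,\xi_{t-1},\ldots)$ for i.i.d. innovations $\xi_t$, and that $X_n$ changes little when the innovations up to time $0$ are redrawn. This is the physical dependence framework of Wu and Shao (2004) and Wu (2005). It yields optimal strong approximations (Berkes et al., 2014; Cuny et al., 2018), Berry–Esseen bounds (Jirak, 2016) and high-dimensional Gaussian approximations (Zhang and Wu, 2017). A Markov chain usually enters the framework by being written as an iteration of random maps that contract on average (Diaconis and Freedman, 1999). This is a real restriction. Doukhan and Truquet (2026) show that the natural random maps can be unsuitable even for a uniformly ergodic chain.

**Remark 1** A coupling treats two states at a time, whereas a random map treats all states at once. On the line, quantile functions realize all optimal couplings simultaneously. In the plane this is impossible even up to a constant factor, since it would embed the planar Wasserstein metric in $L^1$, contrary to Naor and Schechtman (2007). So pairwise couplings cannot simply be assembled into a random map.

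The contribution of this paper is to show that a coupling of two copies is nevertheless enough, and to determine what the conversion costs. Theorem 3 turns any non-anticipating coupling that brings the copies together into a representation by i.i.d. innovations. A geometric bound is preserved up to a factor that depends neither on the state space nor on the rate. Theorem 4 deduces that, for Feller chains, Wasserstein contraction and geometric physical dependence are two forms of one property. For polynomial rates in $L^1$, the exponent $a$ is preserved when $a<1$, becomes $1$ when $1<a\le2$, and becomes $a-1$ when $a>2$. Theorem 5 shows that all three regimes are sharp. Theorem 6 shows that the coupling cannot be replaced by bounds on the marginal distributions, such as assumption $A_2$ of Jin and Tan (2020).

Representing a process by independent variables is an old problem. Rosenblatt (1960) and Hanson (1963) treated countable chains and chains with a Doeblin-type condition. Foss and Tweedie (1998) and Kendall (2004) obtained backward constructions from convergence in total variation. The closest general result is the coupling criterion for Vershik's standardness (Émery and Schachermayer, 2001). It embeds a filtration in one generated by independent variables, but gives neither a stationary representation nor a rate. Hoffman and Rudolph (2002) give a stationary criterion for uniform finite-to-one maps, again without rates.

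Our construction borrows the use of ever earlier starting times from Propp and Wilson (1996), and the coupling of consecutive starts from Glynn and Rhee (2014). Limits of successively coupled approximations are also familiar from Ornstein theory and from Backhausz and Szegedy (2018). To our knowledge, the quantitative representation theorem and its sharpness are new.

Section 2 gives definitions and two known limit theorems. Section 3 contains the representation, its sharpness and its consequences. Section 4 treats three examples.

## 2. Preliminaries for Markov chains and their representations

### 2.1. On couplings of general state space Markov chains

Let $\mathcal X$ be a Polish space, and let $Q$ be a Markov transition function on $\mathcal X$ with invariant probability measure $\pi$. Let $\psi$ be a complete, lower semicontinuous (l.s.c.) metric on $\mathcal X$ such that convergence in $\psi$ implies convergence in $\mathcal X$. Any complete metric for the topology qualifies, and so does the discrete metric.

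Fix $1\le p<\infty$, and write $\|\cdot\|_p$ for the $L^p$ norm. For an l.s.c. pseudometric $d$, possibly taking the value $\infty$, put
$$W_{d,p}(\mu,\nu)=\inf_{\Gamma\in\mathcal C(\mu,\nu)}\Big(\int d^p\,d\Gamma\Big)^{1/p},$$
where $\mathcal C(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. This set is weakly compact and the infimum is attained. Also, $W_{d,p}$ is weakly l.s.c. and satisfies the triangle inequality (Villani, 2008, Chapters 4 and 6). We call $Q$ weak Feller if $x\mapsto Q(x,\cdot)$ is weakly continuous.

**Definition 1** A *co-adapted coupling* is a process $(X_n,Y_n)_{n\ge0}$ with $(X_0,Y_0)\sim\pi\otimes\pi$ such that, given $(X_k,Y_k)_{k\le n}$, the variable $X_{n+1}$ has law $Q(X_n,\cdot)$ and $Y_{n+1}$ has law $Q(Y_n,\cdot)$.

A *coupling kernel* is a transition function on $\mathcal X\times\mathcal X$ that sends each $(x,y)$ to a coupling of $Q(x,\cdot)$ and $Q(y,\cdot)$. Started from $\pi\otimes\pi$, it generates a co-adapted coupling.

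### 2.2. On causal representations and physical dependence

Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. with values in a Polish space. They can always be taken uniform on $[0,1]$.

**Definition 2** A *representation* of $(Q,\pi)$ is a Borel function $H$ such that
$$X_t=H(\xi_t,\xi_{t-1},\ldots),\qquad t\in\mathbb Z,$$
is a stationary Markov chain with transition function $Q$ and marginal $\pi$. It is *faithful* if $X_{t+1}$ has law $Q(X_t,\cdot)$ given $(\xi_s)_{s\le t}$.

Every stationary causal solution of a recursion $X_{t+1}=F(X_t,\xi_{t+1})$ is faithful.

For $I\subset\mathbb Z$, let $X^I$ be the process obtained by replacing $(\xi_i)_{i\in I}$ with independent copies, and write $X^*=X^{(-\infty,0]}$. The *dependence coefficient* of the representation is
$$\delta_p(n)=\|\psi(X_n,X_n^*)\|_p,\qquad n\ge0 .$$
Its geometric decay is the geometric moment contraction property of Wu and Shao (2004).

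**Lemma 1** (a) For a faithful representation, $(X_n,X^*_n)_{n\ge0}$ is a co-adapted coupling.

(b) For any representation, any Borel pseudometric $d$, any $q\ge1$, any $I\subset(-\infty,s]$ and any $t\ge s$,
$$\|d(X_t,X_t^I)\|_q\le2\,\|d(X_{t-s},X^*_{t-s})\|_q .$$

**Proof.** (a) The variables $X_0$ and $X_0^*$ are independent. Condition on all original and replacement innovations up to time $n$. For each of the two chains, this amounts to conditioning on its own past innovations and on variables independent of its whole innovation sequence. Faithfulness and the tower property give the claim.

(b) Form $\tilde X$ by replacing all innovations up to time $s$ with a third independent sequence. Both $(X_t,\tilde X_t)$ and $(X^I_t,\tilde X_t)$ have the law of $(X_{t-s},X^*_{t-s})$. Apply the triangle inequality. $\square$

We will use special cases of two known results. Let $Y_t=h(\xi_t,\xi_{t-1},\ldots)$ be real, centered and in $L^q$, where $q>2$, and let $S_n=Y_1+\cdots+Y_n$. Suppose that
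$$\|Y_n-Y_n^{\{0\}}\|_q=O(n^{-a})\quad\text{for every }a>0. \tag{2.1}$$
Then $\sigma^2=\sum_{k\in\mathbb Z}E(Y_0Y_k)$ converges absolutely. Let $\Phi$ be the standard normal distribution function.

**Theorem 1** (Berkes et al. (2014)) Under (2.1), the sequence can be realized on a probability space carrying a standard Brownian motion $\beta$ such that $S_n-\sigma\beta(n)=o(n^{1/q})$ almost surely.

**Theorem 2** (Jirak (2016)) If (2.1) holds with $q=3$ and $\sigma>0$, then $\sup_z|P(S_n\le z\|S_n\|_2)-\Phi(z)|=O(n^{-1/2})$.

## 3. Main results

Section 3.1 constructs the representation. Section 3.2 shows that its rates and its hypothesis are sharp, and Section 3.3 derives limit theorems.

### 3.1. A causal representation based on coupling rates

We consider two assumptions.

$B_1(\gamma)$. There is an l.s.c. metric $d\ge\psi$, possibly taking the value $\infty$, such that $D=\|d\|_{L^p(\pi\otimes\pi)}<\infty$ and
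$$W_{d,p}\big(Q(x,\cdot),Q(y,\cdot)\big)\le\gamma\,d(x,y)\quad\text{for all }x,y\in\mathcal X .$$

$B_2(r)$. There is a co-adapted coupling with $\|\psi(X_n,Y_n)\|_p\le r(n)<\infty$ for all $n\ge0$.

Here $0<\gamma<1$. Ordinary one-step Wasserstein contraction is the case $d=\psi$ of $B_1$.

**Lemma 2** $B_1(\gamma)$ implies $B_2(r)$ with $r(n)=D\gamma^n$.

**Proof.** Consider the triples $(x,y,\Gamma)$ such that $\Gamma$ couples $Q(x,\cdot)$ and $Q(y,\cdot)$ and $\int d^p\,d\Gamma\le\gamma^pd(x,y)^p$. They form a Borel set whose section at each $(x,y)$ is compact and nonempty. Such a set has a Borel selector (Kechris, 1995, Theorem 18.18). The selector is a coupling kernel, under which $E\,d(X_n,Y_n)^p\le\gamma^{pn}D^p$. $\square$

The idea of the construction is to keep an infinite stack of copies of the chain, started at different times. The youngest copy moves freely. Every other copy follows the next younger one through the given coupling. Only pairwise couplings are used, and no copy looks at an older one. Each copy is therefore a function of the innovations since its birth, and the representation is the limit of ever older copies.

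The rate depends on which copies are kept. Let $(V_t)_{t\in\mathbb Z}$ be i.i.d. real marks. A *schedule* is one of the following two families of random sets:
$$\mathcal A_t=\{s\le t:V_s=1\},\quad\text{for Bernoulli}(\theta)\text{ marks, }0<\theta\le1; \tag{3.1}$$
$$\mathcal A_t=\{s\le t:V_s>V_u\text{ for all }s<u\le t\},\quad\text{for marks unbounded above}. \tag{3.2}$$
In both cases, almost surely:

- each $\mathcal A_t$ is infinite;
- $\mathcal A_t\cap[s,t]$ is determined by $V_s,\ldots,V_t$;
- $\mathcal A_t\setminus\{t\}$ is obtained from $\mathcal A_{t-1}$ by deleting finitely many of its largest elements, possibly none.

Call $t-s+1$ the *age* of $s$ at time $t$. Let $\mathcal K=\{1-s:s\in\mathcal A_0\}$ be the set of ages at time $0$. Let $K_n$ be the largest element of $\mathcal K\cap[1,n]$, with $K_n=0$ if there is none.

**Proposition 1** Suppose that $B_2(r)$ holds, and that a schedule satisfies $\sum_{k\in\mathcal K}r(k)<\infty$ almost surely. Then there is a faithful representation with
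$$\delta_p(n)\le2\,\Big\|r(K_n)+\sum_{k\in\mathcal K,\ k>n}r(k)\Big\|_p,\qquad n\ge0. \tag{3.3}$$

**Proof.** *Step 1: one copy follows another.* Let $(\bar X_k,\bar Y_k)$ be the coupling in $B_2(r)$, and let $h_k=(\bar X_i,\bar Y_i)_{0\le i<k}$ be its history. Let $U$ be uniform on $[0,1]$. Choose Borel functions $G_0$, $G$ and $F_k$, $k\ge1$, such that $G_0(U)\sim\pi$, $G(x,U)\sim Q(x,\cdot)$, and $F_k(h,y,U)$ has the conditional law of $\bar X_k$ given $h_k=h$ and $\bar Y_k=y$. Co-adaptedness gives the following.

$(*)$ Let $h$ be a history with last entry $(x,y)$, and let $Y\sim Q(y,\cdot)$ be independent of $U$. For almost every $h$ under the law of $h_k$, the pair $(F_k(h,Y,U),Y)$ has the conditional law of $(\bar X_k,\bar Y_k)$ given $h_k=h$. In particular, its first component has law $Q(x,\cdot)$.

*Step 2: the stack.* Let $\xi_t=(V_t,U_{t,0},U_{t,1},\ldots)$, where the $U_{t,j}$ are independent uniform variables, independent of the marks. For every $s$, put $X^s_{s-1}=G_0(U_{s,0})$.

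For $s\in\mathcal A_t$, define $X_t^s$ as follows. If $s=\max\mathcal A_t$, put
$$X^s_t=G(X^s_{t-1},U_{t,t-s+1}).$$
Otherwise let $s'$ be the next larger element of $\mathcal A_t$, and put
$$X^s_t=F_{t-s'+1}\Big((X^s_i,X^{s'}_i)_{s'-1\le i<t},\ X^{s'}_t,\ U_{t,t-s+1}\Big). \tag{3.4}$$

By the third property of schedules, $s\in\mathcal A_i$ for $s\le i\le t$, and $s,s'$ are neighbors in $\mathcal A_i$ for $s'\le i\le t$. The definition is therefore a valid recursion on $t-s$, and it commutes with time shifts. By induction, $X^s_t$ is a function of $\xi_s,\ldots,\xi_t$, and it involves $U_{t,j}$ only for $j\le t-s+1$.

*Step 3: the laws of the copies.* Condition on all the marks. Let $\mathcal G_{t-1}$ be generated by $U_{t,0}$ and all $U_{i,j}$ with $i<t$. We claim that, for $s\in\mathcal A_t$:

(a) given $\mathcal G_{t-1}$, the variable $X^s_t$ has law $Q(X^s_{t-1},\cdot)$;

(b) if $s'$ is the next larger element of $\mathcal A_t$, then $(X^s_i,X^{s'}_i)_{s'-1\le i\le t}$ has the law of $(\bar X_i,\bar Y_i)_{0\le i\le t-s'+1}$.

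We use induction on $t-s$. If $s=\max\mathcal A_t$, which includes the case $s=t$, then (a) is immediate and (b) is void.

Otherwise, the history in (3.4) is $\mathcal G_{t-1}$-measurable and has the law of $h_{t-s'+1}$. For $s'<t$, this is (b) at time $t-1$. For $s'=t$, it holds because $X^s_{t-1}\sim\pi$, by (a) at earlier times, while $X^t_{t-1}$ is an independent draw from $\pi$.

By (a) for $s'$, the variable $X^{s'}_t$ has law $Q(X^{s'}_{t-1},\cdot)$ given $\mathcal G_{t-1}$. The variable $U_{t,t-s+1}$ is independent of $\mathcal G_{t-1}$ and $X^{s'}_t$ jointly. Thus $(*)$ gives both (a) and (b). In particular, every $X^s_t$ has law $\pi$.

*Step 4: the limit.* We continue to condition on the marks. By (b), neighbors $s<s'$ in $\mathcal A_t$ satisfy
$$\|\psi(X^s_t,X^{s'}_t)\|_p\le r(t-s'+1). \tag{3.5}$$
These bounds are summable over $s'\in\mathcal A_t$. Since $\psi$ is complete, $X^s_t$ converges almost surely as $s\to-\infty$ in $\mathcal A_t$. The limit $X_t$ has law $\pi$. It has the form $H(\xi_t,\xi_{t-1},\ldots)$ for a Borel function $H$ that does not depend on $t$.

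Let $f$ be bounded and Borel. For any bounded continuous $f'$,
$$E|f(X^s_t)-f(X_t)|\le2\|f-f'\|_{L^1(\pi)}+E|f'(X^s_t)-f'(X_t)| .$$
Such $f'$ are dense in $L^1(\pi)$, so $f(X^s_t)\to f(X_t)$ in $L^1$. For the same reason, $Qf(X^s_{t-1})\to Qf(X_{t-1})$ in $L^1$. Passing to the limit in (a) gives
$$E\big[f(X_t)\mid (V_u)_{u\in\mathbb Z},\,\mathcal G_{t-1}\big]=Qf(X_{t-1}).$$
The conditioning includes $(\xi_u)_{u<t}$, and $X_{t-1}$ is a function of these variables. Hence $H$ is a faithful representation.

*Step 5: the rate.* The case $n=0$ is trivial, since $\delta_p(0)\le r(0)$. Let $n\ge1$. If $\mathcal A_n\cap[1,n]$ is nonempty, let $s$ be its smallest element and put $Z_n=X^s_n$. Otherwise put $Z_n=G_0(U_{n,0})$. In the second case $U_{n,0}$ is not used in $X_n$, so $(X_n,Z_n)\sim\pi\otimes\pi$ given the marks.

Sum (3.5) along the stack in the first case, and use $r(0)$ in the second. The set of ages at time $n$ has the law of $\mathcal K$, so integration over the marks gives
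$$\|\psi(X_n,Z_n)\|_p\le\Big\|r(K_n)+\sum_{k\in\mathcal K,\ k>n}r(k)\Big\|_p .$$
The variable $Z_n$ is a function of $\xi_1,\ldots,\xi_n$. Hence $(X^*_n,Z_n)$ has the same law as $(X_n,Z_n)$, and the triangle inequality yields (3.3). $\square$

**Lemma 3** Let $Y=\sum_ka_kI_k$, where the $I_k$ are independent indicators and $0\le a_k\le1$. Then $\|Y\|_p\le p+2EY$.

**Proof.** Since $e^a-1\le2a$ on $[0,1]$, we have $\log Ee^Y\le2EY$. The function $(\log x)^p$ is concave on $[e^p,\infty)$. Jensen's inequality gives $\|Y+p\|_p\le\log Ee^{Y+p}\le p+2EY$. $\square$

We can now state the main theorem. Each part uses a different schedule.

**Theorem 3** Suppose that $B_2(r)$ holds. In each case below, there is a faithful representation with the stated property.

(i) If $r(n)=D\rho^n$ with $0<\rho<1$, then $\delta_p(n)\le14\,p\,D\rho^n$ for all $n\ge0$.

(ii) If $\sum_kr(k)<\infty$, then $\delta_p(n)\le2\sum_{k\ge n}r(k)$ for all $n\ge0$.

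(iii) If $r$ is nonincreasing and $\sum_jr(2^j)<\infty$, then for all $n\ge1$,
$$\delta_p(n)\le2\Big(\frac1n\sum_{k=1}^nr(k)^p\Big)^{1/p}+6p\sum_{j\ge0}r(2^jn).$$

(iv) If $r(n)\to0$, then $\delta_p(n)\to0$.

**Proof.** (i) Use (3.1) with $\theta=1-\rho^{2p}$. Since $P(n-K_n\ge j)\le(1-\theta)^j$,
$$E\rho^{-p(n-K_n)}\le\sum_{j\ge0}\theta(1-\theta)^j\rho^{-pj}=1+\rho^p\le2 .$$
Thus $\|r(K_n)\|_p\le2D\rho^n$. The sum in (3.3) equals $D\rho^nY$, where $Y=\sum_{k\ge1}\rho^k1\{n+k\in\mathcal K\}$. Here $EY\le\theta/(1-\rho)\le2p$, so $\|Y\|_p\le5p$ by Lemma 3. Therefore $\delta_p(n)\le(4+10p)D\rho^n$.

(ii) Use (3.1) with $\theta=1$.

(iii) Use (3.2) with exponential marks. Then $k\in\mathcal K$ exactly when $V_{1-k}$ is the largest of $V_{1-k},\ldots,V_0$. These record events are independent and have probabilities $1/k$. Also, $K_n$ is uniform on $\{1,\ldots,n\}$, which gives the first term. The number of elements of $\mathcal K$ in $(2^jn,2^{j+1}n]$ has mean at most $1$, so its $L^p$ norm is at most $3p$ by Lemma 3. This gives the second term, and also the summability required in Proposition 1.

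(iv) Use (3.2) with positive integer marks, where $P(V_0\ge j)=\theta_j$ and $1=\theta_1>\theta_2>\cdots\to0$. At most one element of $\mathcal A_0$ has mark $j$. If there is one, it is the last $s\le0$ with $V_s\ge j$. The age $T_j$ of that last time is geometric with parameter $\theta_j$. Since $r(n)\to0$, we can choose $\theta_j$ so that $\|r(T_j)\|_p\le2^{-j}$ for $j\ge2$. Then $\sum_{k\in\mathcal K}r(k)\le\sum_jr(T_j)\in L^p$. As $K_n\to\infty$ almost surely, the right side of (3.3) tends to zero by dominated convergence. $\square$

Parts (ii) and (iii) give the following.

**Corollary 1** Put
$$b_p(a)=\max\{\min(a,1/p),\ a-1\}.$$
If $B_2(r)$ holds with $r(n)=O(n^{-a})$ for some $a>0$, then some faithful representation has $\delta_p(n)=O(n^{-b_p(a)})$. When $a=1/p$, the bound carries an additional factor $(\log n)^{1/p}$.

For geometric rates the implications can be reversed.

**Theorem 4** Let $0<\rho<1$, and consider the following statements.

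1. $B_1(\rho)$ holds.
2. $B_2(r)$ holds with $r(n)=C\rho^n$ for some $C<\infty$.
3. Some faithful representation has $\delta_p(n)\le C\rho^n$ for some $C<\infty$ and all $n\ge0$.

Then 1 implies 2, and 2 is equivalent to 3. If $Q$ is weak Feller, then 2 implies $B_1(\gamma)$ for every $\gamma\in(\rho,1)$.

**Proof.** Lemma 2, Theorem 3(i) and Lemma 1(a) give all but the last assertion. For that we use an iterated Kantorovich metric, as in Vershik's standardness criterion and in Ferns et al. (2011). Put $d_0=0$ and
$$d_{k+1}(x,y)^p=\psi(x,y)^p+\gamma^{-p}\,W_{d_k,p}\big(Q(x,\cdot),Q(y,\cdot)\big)^p .$$
By induction and the Feller property, $d_1\le d_2\le\cdots$ are l.s.c. metrics. So is $d=\sup_kd_k$, and $d\ge\psi$.

Fix $x,y$. Let $\Gamma_k$ be an optimal coupling of $Q(x,\cdot)$ and $Q(y,\cdot)$ for $d_k^p$, and let $\Gamma$ be a weak limit point of $(\Gamma_k)$. For $j\le k$ we have $\int d_j^p\,d\Gamma_k\le\gamma^pd(x,y)^p$. By lower semicontinuity, the same bound holds for $\Gamma$. Letting $j\to\infty$ gives $\int d^p\,d\Gamma\le\gamma^pd(x,y)^p$.

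Finally, the coupling in statement 2 satisfies
$$E\,d_{k+1}(X_n,Y_n)^p\le r(n)^p+\gamma^{-p}E\,d_k(X_{n+1},Y_{n+1})^p .$$
Iterating gives $E\,d(X_0,Y_0)^p\le\sum_n\gamma^{-pn}r(n)^p<\infty$. $\square$

Thus, for a Feller chain, the infimum of the geometric rates of all faithful representations equals the infimum of the contraction coefficients in $B_1$.

**Remark 2** The representation updates the whole stack, of which $X_t$ is a function. We do not claim that it has the form $X_t=F(X_{t-1},\xi_t)$, and the physical dependence theory does not require this. The extra hidden state is what avoids the obstruction in Remark 1.

### 3.2. Sharpness of the rates and of the hypothesis

The exponent $b_p(a)$ is constant for $1/p\le a\le1+1/p$, and a full power of $n$ is lost beyond that range. Both effects are unavoidable.

**Theorem 5** For every $a>0$ and $1\le p<\infty$, there is a Markov chain on a compact metric space with the following properties.

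1. Under some coupling kernel, and from every pair of starting points, $\psi(X_n,Y_n)\le(n-1)^{-a}$ almost surely for all $n\ge2$.
2. No representation, faithful or not, has $\delta_p(n)=O(n^{-b})$ with $b>b_p(a)$.

**Proof.** The chain consists of independent finite components indexed by $N$, with metrics $\psi_N$ whose diameters tend to zero. The product space is compact under $\psi=\sup_N\psi_N$. The components are coupled separately.

*The case $a\le1/p$.* Component $N$ records the last $N$ tosses of a fair coin, and $\psi_N(x,y)=N^{-a}1\{x\ne y\}$. Common tosses merge two copies after $N$ steps, which gives property 1. At time $n$, component $n+1$ still shows the toss made at time $0$. In any representation, $X_0$ and $X_0^*$ are independent. Hence $\delta_p(n)\ge\frac12(n+1)^{-a}$, which gives property 2.

*The case $a>1/p$: the chain.* We build a chain in which all discrepancies between two copies can be erased at once, but erasing them leaves a new one.

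Let $\bar a=\max(a,1)$ and $N\ge3$. Define groups $A_0=\mathbb Z/2\mathbb Z$ and $A_\ell=A_{\ell-1}^N$ for $1\le\ell\le N$. A state of component $N$ is a pair $(\omega,c)$, where
$$\omega=(\omega^\ell)_{0\le\ell\le N},\qquad c=(c^\ell)_{1\le\ell\le N},\qquad\omega^\ell,c^\ell\in A_\ell .$$
For $\ell\ge1$, write $\omega^\ell(k),c^\ell(k)\in A_{\ell-1}$ for their entries, $1\le k\le N$. At each step $\omega_t$ is drawn uniformly, independently of the past, and
$$c^\ell_t(1)=\omega^{\ell-1}_{t-1}+\omega^\ell_t(1),\qquad c^\ell_t(k)=c^\ell_{t-1}(k-1)+\omega^\ell_t(k)\quad(2\le k\le N).$$
Consequently,
$$c^\ell_t(t-u)=\omega^{\ell-1}_u+\sum_{v=u+1}^t\omega^\ell_v(v-u),\qquad1\le t-u\le N. \tag{3.6}$$
In particular, the invariant law is unique. Call $c(k)=(c^\ell(k))_{1\le\ell\le N}$ column $k$, and call $\omega$ column $0$. With $\varepsilon_N=1/\log N$, put
$$\psi_N\big((\omega,c),(\omega',c')\big)=\varepsilon_N\Big(1\{\omega\ne\omega'\}+N^{-\bar a}\sum_{k=1}^N1\{c(k)\ne c'(k)\}\Big).$$

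*The coupling.* If two states differ in at most one column, give them the same new $\omega$. A discrepancy in column $k$ then moves to column $k+1$ or disappears. Otherwise, translate the new $\omega$ of the second copy so that the new values of $c$ agree. A translate of a uniform variable is uniform, so this is a coupling kernel.

After the first step, at most one column differs. At time $n\ge2$, its index is at least $n-1$. The distance is then at most $N^{-\bar a}1\{N\ge n-1\}$, which gives property 1.

*The lower bound.* Suppose that some representation has $\delta_p(n)=O(n^{-b})$ with $b>1/p$. We show that $b\le\bar a-1$, which proves property 2. Work in component $N=2n$, with $n$ large. By Markov's inequality, $P(\omega_k\ne\omega_k^*)\le(\delta_p(k)/\varepsilon_N)^p$. Since $bp>1$, there is a positive integer $m\le(\log N)^{O(1)}$ with
$$\sum_{k\ge m}P(\omega_k\ne\omega^*_k)\le\frac1{16}. \tag{3.7}$$
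For large $n$ we have $m\le n$.

Take an integer window $J=[s,s+m)$ contained in $(-n,0]$, and let $I=(s-m,s]$. Form $X^I$ using an independent innovation sequence $\xi'$. By Lemma 1(b) and (3.7),
$$P(\omega_v\ne\omega^I_v\text{ for some }v\ge s+m)\le\frac18 .$$

Next let $X'$ be the chain driven entirely by $\xi'$. It is independent of $X$, so the bit $\omega^0_s$ differs between $X$ and $X'$ with probability $1/2$. The pair $(X^I_s,X'_s)$ has the law of $(X_m,X^*_m)$. By (3.7), the bit $\omega^0_s$ therefore differs between $X$ and $X^I$ with probability at least $7/16$.

It follows that, with probability at least $1/4$, the processes $X$ and $X^I$ differ in $\omega^0_s$ and agree in $\omega_v$ for all $v\ge s+m$. On this event, let $u_\ell$ be the last time at which they differ in $\omega^\ell$, with $u_\ell=-\infty$ if there is none. Then $u_0\ge s$, and $u_\ell<s+m$ for all $\ell$. Since $N\ge m$, the sequence $u_0,\ldots,u_N$ cannot be strictly increasing.

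Let $\ell\ge1$ be the first index with $u_\ell\le u_{\ell-1}$, and put $u=u_{\ell-1}$. Then $u\in J$. In (3.6) with $t=n$, the first term differs between the two processes and all other terms agree. So column $n-u$ differs at time $n$. We have shown that
$$\sum_{u\in J}P\big(c_n(n-u)\ne c^I_n(n-u)\big)\ge\frac14 .$$
As $I\subset(-\infty,0]$, Lemma 1(b) applied to each column gives
$$\sum_{u\in J}P\big(c_n(n-u)\ne c^*_n(n-u)\big)\ge\frac18 .$$
There are $\lfloor n/m\rfloor$ disjoint windows $J$, and they concern different columns. Hence
$$\delta_p(n)\ge\delta_1(n)\ge\frac{\varepsilon_N}{8}\,N^{-\bar a}\Big\lfloor\frac nm\Big\rfloor\ge\frac{n^{1-\bar a}}{(\log n)^{O(1)}},$$
and so $b\le\bar a-1$. $\square$

Assumption $A_2$ of Jin and Tan (2020) bounds the distance between $Q^n(x,\cdot)$ and $Q^n(y,\cdot)$, and allows a different coupling for each $n$. It forces some power $Q^m$ to be a strict contraction. So when $\pi$ has a first moment, Theorem 4 applies to the chain observed every $m$ steps. For the full chain the conclusion can fail.

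**Theorem 6** There is a Markov chain on a compact metric space such that, for every $1\le p<\infty$,
$$W_{\psi,p}\big(Q^n(x,\cdot),Q^n(y,\cdot)\big)\le4\cdot2^{-n}\psi(x,y)\quad\text{for all }n,x,y,$$
while every representation has $\sum_n\delta_p(n)^p=\infty$. In particular, $B_1(\gamma)$ fails for every $\gamma<1$.

**Proof.** We again take a product with the supremum metric. Component $j\ge1$ has $N=2^j$ and consists of bits $c(0),\ldots,c(2N)$ and $\omega(N+1),\ldots,\omega(2N)$. At each step $c_t(0)$ and $\omega_t$ are fresh and uniform, and, modulo 2,
$$c_t(k)=c_{t-1}(k-1)\quad(1\le k\le N),\qquad c_t(k)=c_{t-1}(k-1)+\omega_t(k)\quad(N<k\le2N).$$
Its metric is $\varepsilon_j(1\{\omega\ne\omega'\}+e)$, where $\varepsilon_j=1/\log(j+2)$ and
$$e=\sum_{k=0}^{2N}2^{-\min(k,\,2N-k)}\,1\{c(k)\ne c'(k)\}\le4 .$$

Give two copies the same $c_t(0)$ at every step. During the first $n-1$ steps, translate $\omega_t$ in the second copy so that the bits $c_t(k)$ agree for $k>N$. Each such step multiplies $e$ by at most $1/2$. At step $n$ use the same $\omega_n$, which multiplies $e$ by at most $2$. This proves the Wasserstein bound.

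On the other hand,
$$c_0(0)=c_{2N}(2N)+\sum_{t=N+1}^{2N}\omega_t(t).$$
In any representation, the left side differs between $X$ and $X^*$ with probability $1/2$. Some term on the right then differs, so $\psi(X_t,X^*_t)\ge\varepsilon_j$ for some $t\in(2^j,2^{j+1}]$. Hence $\sum_{2^j<t\le2^{j+1}}\delta_p(t)^p\ge\varepsilon_j^p/2$, and the sum over $j$ diverges. The last assertion follows from Theorem 4. $\square$

### 3.3. Limit theorems for Markov chains that can be coupled

Theorem 3 makes the physical dependence literature available to chains that can be coupled quickly enough. We record three consequences that matter in simulation. Take $p=1$, and let $S_n=g(X_1)+\cdots+g(X_n)$.

Call a Borel function $g$ *approximable* if there are $C,\eta>0$ such that, for every $L\ge1$, some Borel function with $\psi$-Lipschitz constant at most $L$ lies within $CL^{-\eta}$ of $g$ in $L^1(\pi)$. Integrable Borel Lipschitz functions are approximable. On $\mathbb R^d$, so is the indicator of any set whose boundary has $\epsilon$-neighborhoods of $\pi$-measure $O(\epsilon^\eta)$.

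**Theorem 7** Suppose that $B_2(r)$ holds with $r(n)=O(n^{-a})$ for every $a$. Let $g$ be approximable, with $\pi(g)=0$ and $g\in L^{q'}(\pi)$, and let $2<q<q'$. For the stationary chain, put $\sigma^2=\sum_{k\in\mathbb Z}E[g(X_0)g(X_k)]$.

(a) On a suitable probability space, $S_n=\sigma\beta(n)+o(n^{1/q})$ almost surely, where $\beta$ is a standard Brownian motion.

(b) If $q'>3$ and $\sigma>0$, then $\sup_z|P(S_n\le z\|S_n\|_2)-\Phi(z)|=O(n^{-1/2})$.

(c) Let $b=\lfloor n^\nu\rfloor$ with $2/q\le\nu<1$, and let $m=\lfloor n/b\rfloor$. The batch means estimator
$$\hat\sigma_n^2=\frac1{b(m-1)}\sum_{j=1}^m\Big(S_{jb}-S_{(j-1)b}-\frac{S_{mb}}m\Big)^2$$
converges to $\sigma^2$ almost surely.

**Proof.** Take the representation of Theorem 3(ii). For every $L\ge1$,
$$\|g(X_n)-g(X_n^*)\|_1\le L\,\delta_1(n)+2CL^{-\eta}.$$
Taking $L$ to be an arbitrary power of $n$ shows that the left side decays faster than every power. The $L^{q'}$ norms of these differences are bounded, so by Hölder's inequality their $L^q$ norms also decay faster than every power. Lemma 1(b) gives (2.1) for $Y_t=g(X_t)$. Theorems 1 and 2 yield (a) and (b).

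For (c), note that $\hat\sigma_n$ is a seminorm of $(S_k)_{k\le n}$, bounded by a constant times $b^{-1/2}\max_{k\le n}|S_k|$. By (a), replacing $S_k$ with $\sigma\beta(k)$ changes it by $o(1)$ almost surely. After this replacement, its square has law $\sigma^2\chi^2_{m-1}/(m-1)$. Since $m$ grows as a power of $n$, chi-square tail bounds and the Borel–Cantelli lemma finish the proof. $\square$

For bounded $g$, part (a) gives the error $o(n^\epsilon)$ for every $\epsilon>0$. By comparison, the spectral method of Gouëzel (2010) gives $o(n^{1/4+\epsilon})$, and Cuny et al. (2018) start from a given system of random maps.

**Remark 3** Suppose that $B_1(\gamma)$ holds, $g$ is Lipschitz, and $\int d(x,y)\,\pi(dy)<\infty$. The kernel in Lemma 2 couples the chain started at $x$ with a stationary one so that their distances are almost surely summable. Their partial sums then differ by $O(1)$, so (a) and (c) also hold from the starting point $x$.

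## 4. Applications

Throughout this section $p=1$.

### 4.1. A representation for a Gibbs sampler

Let $(E,\psi_0)$ be a Polish metric space, let $\mathcal X=E^k$, and put $\psi(x,y)=\sum_i\psi_0(x_i,y_i)$. Suppose that $D=\iint\psi\,d\pi\,d\pi<\infty$, and that the full conditionals of $\pi$ satisfy Dobrushin's condition
$$W_{\psi_0,1}\big(\pi_i(\cdot\mid x),\pi_i(\cdot\mid y)\big)\le\sum_{j\ne i}C_{ij}\,\psi_0(x_j,y_j),\qquad\max_j\sum_{i\ne j}C_{ij}\le\alpha,$$
for some $0<\alpha<1$. Consider the random scan Gibbs sampler. In two copies, update the same coordinate and couple its new values optimally. This gives $B_1(\gamma)$ with $d=\psi$ and $\gamma=1-(1-\alpha)/k$. By Theorem 3(i), the sampler has a faithful representation with
$$\delta_1(n)\le14\,D\,e^{-(1-\alpha)n/k}.$$
The dependence on the number of coordinates is the same as in the coupling bound. No monotonicity and no joint realization of the conditional distributions is needed.

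### 4.2. A representation for an unadjusted Langevin algorithm without convexity

On $\mathbb R^k$ with the Euclidean metric, let $X_{n+1}=F(X_n)+\tau Z_{n+1}$, where $\tau>0$ and the $Z_n$ are independent standard Gaussian vectors. Suppose that $F$ is Borel and that
$$|F(x)-F(y)|\le\lambda|x-y|+\kappa\quad\text{for some }0\le\lambda<1\text{ and }\kappa>0. \tag{4.1}$$
This covers the Langevin algorithm with step size $h$ and potential $U_0+U_1$, provided that $x-h\nabla U_0(x)$ is a strict contraction and $\nabla U_1$ is bounded. Jin and Tan (2020) treat $U_1=0$. The map $F$ may be discontinuous or locally expanding, so common noise need not bring two copies together. The usual drift and minorization argument gives a unique invariant law $\pi$, with all moments finite.

We use the maximal reflection coupling, as in Eberle and Majka (2019). The two Gaussian laws are matched on their overlap, and the remaining mass is reflected in the hyperplane midway between their means. Put $\Delta=|F(x)-F(y)|$. The new states agree with probability $2\Phi(-\Delta/(2\tau))$. Their difference is always a nonnegative multiple of $F(x)-F(y)$, so its expected length is $\Delta$. Set
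$$R=\frac{2\kappa}{1-\lambda},\qquad\alpha=2\Phi\Big(-\frac R{2\tau}\Big),\qquad M=\frac{2\kappa}\alpha,\qquad d(x,y)=|x-y|+M1\{x\ne y\}.$$

If $0<|x-y|\le R$, then $\Delta\le R$, and the expected new value of $d$ is at most
$$\lambda|x-y|+\kappa+M(1-\alpha)\le d(x,y)-\kappa .$$
If $|x-y|>R$, it is at most
$$\lambda|x-y|+\kappa+M\le d(x,y)-\kappa|x-y|/R .$$
In both cases the decrease is at least $\kappa\,d(x,y)/(R+M)$. Hence $B_1(\gamma)$ holds with $\gamma=1-\kappa/(R+M)$, and there is a faithful representation with
$$\delta_1(n)\le14\Big(M+\iint|x-y|\,\pi(dx)\,\pi(dy)\Big)\gamma^n .$$
The rate $\gamma$ depends only on $\lambda$, $\kappa$ and $\tau$, and not otherwise on the dimension.

### 4.3. A representation for a reducible Markov chain

Let $\mathcal X$ be a closed, bounded, convex subset of a separable Banach space, with $\psi(x,y)=\|x-y\|$. Let $0<a<1$, and consider
$$X_{n+1}=aX_n+(1-a)\zeta_{n+1},$$
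where, given the past, $\zeta_{n+1}$ has a law $\nu_{X_n}$ on $\mathcal X$. Suppose that $W_{\psi,1}(\nu_x,\nu_y)\le L\|x-y\|$ for some $L<1$. The autoregressive example of Jin and Tan (2020) is the case where $\mathcal X=[0,1]$ and every $\nu_x$ is Bernoulli$(1/2)$.

Coupling $\nu_x$ and $\nu_y$ optimally shows that $Q$ contracts $W_{\psi,1}$ by the factor $\gamma=a+(1-a)L$. So there is a unique invariant law $\pi$, and $B_1(\gamma)$ holds.

If every $\nu_x$ is discrete and $\pi$ has no atoms, then $Q^n(x,\cdot)$ and $\pi$ are mutually singular for all $n$, and regeneration is unavailable. Beyond dimension one, the hypothesis also provides no evident contracting random map. Theorem 3(i) nevertheless gives a faithful representation with
$$\delta_1(n)\le14\,\mathrm{diam}(\mathcal X)\,\gamma^n .$$
By Theorem 7 and Remark 3, for every centered Lipschitz function and every starting point, the strong invariance principle holds with error $o(n^\epsilon)$ for each $\epsilon>0$. Batch means are strongly consistent for every batch size $\lfloor n^\nu\rfloor$ with $0<\nu<1$.
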